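# LIMITS OF SKETCH REUSE IN CORESET CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coreset chosen with a Gaussian sketch can be certified from that sketch or from fresh audit rows. We ask what a reused row is worth to a certificate that knows the selector, has unlimited computation, and needs only marginal coverage. With $m$ reused rows and $m_a$ fresh rows, our bounds on the minimax relative error have the form $(m_a+m/D)^{-1/2}$, for $m\ge D$. For the worst selector on a frozen list of $M$ residuals of rank at most $r$, at fixed risk $\delta<1/2$, the sharp order is $D=\min\{r,\log M\}$. Certifying one selected residual can therefore cost as much as certifying all candidates. For exact search over equally weighted $k$-subsets of $n\ge\max\{k^3,16\}$ items, at risk $\delta\le1/4$, we prove a lower bound with $D=\min\{k\log n,\delta^{-2}\}$. Without an audit, this matches the union bound when $n^{-k}\le\delta\le(k\log n)^{-1/2}$. Finally, for signed least-squares reweighting under an effective-sample-size budget, at fixed risk and for sufficiently large $m\ge4r$, the sharp order is $D=r^{1/3}$. A closed-form correction attains the same-sketch rate in this case.

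## 1 INTRODUCTION

Sketch-based coreset selection minimizes a projected residual, so the value it reports is optimistic. *Post-Selection Certification of Gradient Coresets* (Anonymous, 2027) computes this optimism exactly for least squares on a fixed affine family. Once the sketch has twice as many rows as there are fitted directions, the corrected estimate has relative error of order $m^{-1/2}$. In that model a reused row is as good as a fresh one, up to a constant.

For general selectors, that paper offers a fresh audit or simultaneous control of every candidate. At fixed risk and accuracy $\varepsilon$, simultaneous control takes order $\varepsilon^{-2}\log M$ rows for a list of $M$ residuals, or $\varepsilon^{-2}r$ rows for a family of rank $r$. These counts are stated as sufficient. The paper's identification barrier concerns coverage conditional on the transcript and does not exclude better marginal certificates.

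There is reason to hope for better ones. Only one residual is deployed, and the rule that chose it is known. The affine theorem shows that a large selection bias can be harmless when it is predictable. Lower bounds for subspace embeddings do not settle the matter, because they require accuracy in every direction at once.

We prove three results about how far such corrections can go.

1. For general selectors, both simultaneous rates are optimal among all uses of a Gaussian sketch. Combining the sketch with an audit gains only a constant factor over the better of the two (Theorem 3.1).
2. The obstruction also affects ordinary best-subset search. Its same-sketch row requirement grows at least as $\delta^{-2}$ until it reaches the cost of the union bound (Theorem 3.2).
3. Intermediate rates occur. Adding one quadratic budget constraint to affine reweighting makes a reused row worth order $r^{-1/3}$ fresh rows (Theorem 4.1).

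## 2 The Selected Residual and What a Certificate Sees

Let $G=[g_1,\dots,g_n]\in\mathbb R^{d\times n}$ be a fixed, unknown feature matrix, and let $a=\mathbf 1/n$ be the full-pool weights. The visible sketch is $PG$, where $P$ has $m$ rows of independent $N(0,1/m)$ entries. A *selector* $\mathsf S$ maps $PG$ to weights $\widehat w$ summing to one. Write

$$\widehat v=G(a-\widehat w),\qquad R=\|\widehat v\|^2 .$$

After selection, an audit with $m_a\ge0$ rows reveals $Q\widehat v$, where $Q$ is an independent matrix of $N(0,1/m_a)$ entries. The case $m_a=0$ is same-sketch certification.

**Minimax error.** An estimator $\widehat R$ is any randomized function of $(PG,Q\widehat v)$. It may be tailored to the selector. Define

$$\mathcal E_\delta(\mathsf S;m,m_a)=\inf\Big\{\varepsilon:\ \text{some }\widehat R\text{ has }\inf_{d,G}\mathbb P\{|\widehat R-R|\le\varepsilon R\}\ge1-\delta\Big\}.\tag{1}$$

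An estimator with error $\varepsilon<1$ gives the upper certificate $\widehat R/(1-\varepsilon)$. Conversely, a certificate $U$ with $\mathbb P\{R\le U\le(1+\varepsilon)R\}\ge1-\delta$ is such an estimator. Thus (1) measures how tight a marginally valid certificate can be. Our lower bounds persist if $P$ itself is disclosed (Section A.1).

**Covariance form.** Put $r=n-1$, and let the columns of $N\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Normalized weights have the form $w=a-Nc$, so the residuals span at most $r$ dimensions. The matrix $Y=\sqrt m\,PGN$ has independent $N(0,\Sigma)$ rows, where

$$\Sigma=N^\top G^\top GN,\qquad R=\widehat c^{\,\top}\Sigma\,\widehat c.\tag{2}$$

Every covariance arises from $G=\Sigma^{1/2}N^\top$. For this $G$, the matrices $Y$ and $PG$ carry the same information.

Positive constants are absolute unless a subscript or the text indicates a dependence. The relation $\asymp_\delta$ denotes equality up to factors depending only on $\delta$.

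## 3 Lower bounds for known selectors

### 3.1 Selection from a frozen list

**Theorem 3.1 (One residual costs as much as all).** *Fix $0<\delta<1/2$. Let $r\ge1$, $M\ge3$, $D=\min\{r,\log M\}$, $m\ge D$ and $m_a\ge0$. There are a fixed list of at most $M$ nonnegative normalized weight vectors and a deterministic selector $\mathsf S$ on that list, depending only on these parameters, such that*

$$\mathcal E_\delta(\mathsf S;m,m_a)\ge c_\delta\,(m_a+m/D)^{-1/2}.\tag{3}$$

*Conversely, every selector on such a list has $\mathcal E_\delta\le C_\delta(m_a+m/D)^{-1/2}$.*

The converse is the better of the audit bound and the simultaneous bound of Anonymous (2027). Taking $M\ge e^r$ in (3) shows that $\varepsilon^{-2}r$ is the correct order for an unrestricted rank-$r$ family. Taking $r\ge\log M$ does the same for a frozen list.

**Why knowing the selector does not help.** Hide a codeword in the covariance. With a weak signal, the sketch gives it almost no posterior mass, and with a strong signal it gives it almost all. In between, the posterior mass passes through one half. A residual aligned with such a codeword has a norm that no procedure can resolve.

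For codewords of dimension $q$, this happens on at least a fraction of order $1/q$ of the relevant signal strengths. We therefore run order $q$ copies at different strengths and let the selector pick an undecided one. Disjoint copies would need rank of order $q^2$. Regressions on a common design are conditionally independent and need rank only of order $q$, which gives the sharp rate.

### 3.2 Exact support search

The preceding selector seeks out ambiguity. The next one simply minimizes the sketched residual. Let $\mathsf S_k$ put equal weights on

$$\widehat S\in\operatorname*{arg\,min}_{|S|=k}\Big\|P\Big(Ga-\frac1k\sum_{i\in S}g_i\Big)\Big\| .$$

**Theorem 3.2 (The price of confidence after support search).** *Let $k\ge1$, $n\ge\max\{k^3,16\}$, $0<\delta\le1/4$ and $D=\min\{k\log n,\delta^{-2}\}$. For $m\ge D$ and $m_a\ge0$,*

$$\mathcal E_\delta(\mathsf S_k;m,m_a)\ge c\,(m_a+m/D)^{-1/2}.\tag{4}$$

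*If also $n^{-k}\le\delta\le(k\log n)^{-1/2}$, then $\mathcal E_\delta(\mathsf S_k;m,0)\asymp\sqrt{k\log n/m}$, with absolute constants.*

A fresh audit needs order $\varepsilon^{-2}\log(1/\delta)$ rows. After support search, no same-sketch correction has this logarithmic dependence on the risk unless it already pays for all supports.

The proof uses a prior whose posterior mode is the sketched minimizer. A Gaussian isoperimetric estimate shows that, at a suitable signal strength, the mode is ambiguous with probability at least of order $D^{-1/2}$.

## 4 A cube-root law for budgeted reweighting

### 4.1 One nonconvex constraint

Equal weights on $k$ items have effective sample size $1/\|w\|^2=k$. Keeping only this constraint gives a spectral relaxation of support search:

$$\text{minimize }\|PG(a-w)\|\quad\text{subject to}\quad\mathbf 1^\top w=1,\quad1/\|w\|^2\le k,\tag{5}$$

where $1\le k<n$. Weights may be signed, as in the affine model.

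Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $Y^\top Y$, with orthonormal eigenvectors $x_j$. The selector $\mathsf S_{\rm ess}$ returns the solution $\widehat c=(1/k-1/n)^{1/2}x_1$. Define

$$\widehat k=\sum_{j=2}^r\frac{\lambda_j}{\lambda_j-\lambda_1},\qquad \widehat R_{\rm ess}=\frac{\|P\widehat v\|^2}{(1-\widehat k/m)^2},\tag{6}$$

with $\widehat R_{\rm ess}=0$ if $\lambda_1=0$. The observable quantity $\widehat k$ plays the role of the number of fitted directions in the affine law.

**Theorem 4.1 (Cube-root law).** *Fix $0<\delta<1$. Let $r\ge2$ and $m\ge\max\{4r,C_\delta\}$. For every $G$,*

$$\mathbb P\big\{|\widehat R_{\rm ess}-R|\le C_\delta\,r^{1/6}m^{-1/2}R\big\}\ge1-\delta .\tag{7}$$

*Moreover, for every $m_a\ge0$,*

$$\mathcal E_\delta(\mathsf S_{\rm ess};m,m_a)\asymp_\delta\big(m_a+m/r^{1/3}\big)^{-1/2}.\tag{8}$$

No eigengap or condition number is assumed. Among sketches with $m\ge4r$, same-sketch accuracy $\varepsilon<1$ takes $\Theta_\delta(r+\varepsilon^{-2}r^{1/3})$ rows. For $\varepsilon\le r^{-1/3}$, this saves a factor of order $r^{2/3}$ over the uniform embedding.

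**Why the cube root appears.** Gaussian integration by parts bounds the error of (6) in terms of the gaps above $\lambda_1$. A coupling shows that, for every covariance, these gaps are at least a constant multiple of those at the edge of a suitably scaled Gaussian orthogonal ensemble (GOE). Their relative size is then at least of order $r^{-1/6}m^{-1/2}$. For the lower bound, we plant one low-variance direction at the strength where an eigenvalue begins to separate from the rest. The sketch cannot determine how that direction is divided between $x_1$ and $x_2$.

### 4.2 Choosing between reuse and auditing

Table 1: **Reused rows equivalent to one fresh row.** Orders hold under the assumptions of the cited results.

| Selector | Price $D$ | Status |
|---|---|---|
| Fixed affine family, $m$ at least twice its dimension | $1$ | Attained by Anonymous (2027) |
| Effective-sample-size budget | $r^{1/3}$ | Sharp at fixed risk (Theorem 4.1) |
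| Best $k$-subset | at least $\min\{k\log n,\delta^{-2}\}$ | Sharp without an audit at small risk (Theorem 3.2) |
| Worst selector on a frozen list | $\min\{r,\log M\}$ | Sharp at fixed risk (Theorem 3.1) |

In the last three cases, an audit of order $m/D$ rows is as accurate as any analysis of the selection sketch, up to a factor depending on the risk.

## 5 Related work

**Sketching lower bounds.** Nelson & Nguyễn (2014) prove optimal row bounds for oblivious subspace embeddings, where the sketched norm must be accurate in every direction. Liu & Qu (2026) give lower bounds for simultaneous certification of low-rank approximations. Adaptive attacks defeat general norm estimators through many queries (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026). Here there is one query, the estimator is arbitrary, and it sees everything the selector saw.

**Inference after selection.** Berk et al. (2013) obtain validity through simultaneous coverage, while Andrews et al. (2024) exploit knowledge of the selection rule. The idea of using an error-correcting code to split a posterior between distant hypotheses is due to Elder (2016), who applied it against posterior-mean mechanisms in adaptive data analysis. Section 3 builds on that idea. The shared-design construction and the reduction to best-subset search turn it into sharp row bounds against all estimators.

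**Variance along sample eigenvectors.** Equation (6) is an edge version of the formula of Ledoit & Péché (2011). For edge eigenvectors, Lin & Pan (2024) prove an error of $m^{-1/6+o(1)}$ under proportional growth and regularity conditions that exclude spikes. They also treat other eigenvectors and non-Gaussian data. For the lowest eigenvector of Gaussian data with $4r\le m=O(r)$, Theorem 4.1 gives $m^{-1/3}$ for every covariance and shows that no estimator improves this uniformly.

The critical window in our lower bound is that of Baik et al. (2005). Bao & Wang (2022) study eigenvector overlaps in that window for a deformed Hermitian model. Our pair of Stein identities follows the approach of Bellec (2023) to convex regression. Gap comparison for Dyson Brownian motion appears in Aggarwal & Huang (2023) and Mangoubi & Vishnoi (2025), and we adapt it to singular values.

## 6 Discussion and conclusion

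The affine correction has no equally accurate extension to all selectors. In the worst case, simultaneous control and fresh auditing already achieve the best possible order. A particular nonconvex selector can still admit a much cheaper certificate, as the cube-root law shows.

These results concern Gaussian sketches and worst-case features, and we have not optimized the constants. The selector in Theorem 3.1 enumerates a list that can be exponentially long in $r$. The features in Theorem 3.2 have widely separated scales. That theorem is sharp only at small risk, and we leave open the rate for best-subset search at fixed risk. Theorem 4.1 does not cover additional sign constraints.

## A Complete Proofs

Each lower bound places a prior on $G$ and bounds the average failure probability of every estimator. Auxiliary symbols are local to each proof.

### A.1 Standard tools and a testing bound

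We use three facts about a standard Gaussian array $Z$.

- **(F1)** If $Z$ is $m\times q$ with $m\ge q$, then $\mathbb Es_{\min}\ge\sqrt m-\sqrt q$ and $\mathbb Es_{\max}\le\sqrt m+\sqrt q$. Each of these singular values has one-sided tails at most $e^{-t^2/2}$ about its mean (Davidson & Szarek, 2001). Call $Z$ *regular* if all its singular values lie in $[\sqrt m/4,2\sqrt m]$. For $m\ge4q$, this fails with probability at most $2e^{-m/32}$.
- **(F2)** A bounded, locally Lipschitz function $F$ satisfies $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ (Pisier, 1986).
- **(F3)** A compactly supported Lipschitz vector field $F$ satisfies $\mathbb E(\langle Z,F\rangle-\operatorname{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|\mathrm dF\|_{\rm HS}^2$ (Bellec & Zhang, 2021).

**Lemma A.1 (A split posterior).** *Suppose that, given the visible sketch, $R=R_0$ with probability $p$, and $R/R_0\in[1+\gamma,1+\Gamma]$ otherwise, where $0<\gamma\le1$. At accuracy $\varepsilon\le\gamma/4$, every estimator has conditional failure probability at least $\min\{p,1-p\}(1-\Gamma\sqrt{m_a})$.*

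*Proof.* Since $1+\varepsilon<(1-\varepsilon)(1+\gamma)$, an accurate estimate distinguishes the two cases. The audit law at $R=(1+x)R_0$ has Kullback–Leibler divergence $\frac{m_a}2(x-\log(1+x))\le m_ax^2/4$ from the law at $R_0$. By Pinsker's inequality and convexity, the two cases have total variation distance at most $\Gamma\sqrt{m_a}$. The two error probabilities of any test therefore sum to at least $1-\Gamma\sqrt{m_a}$. □

**The fixed-residual bound.** If the selected weights are fixed and the residual's scale is the only unknown, the data reduce to $m+m_a$ independent normal variables. The same two-point argument gives, for $\delta<1/2$,

$$\mathcal E_\delta\ge c_\delta(m+m_a)^{-1/2}.\tag{9}$$

Since $m_a+m/D\ge\max\{m_a,\ m/\min\{D,m/m_a\}\}$, this gives the rate in (3) and (4) whenever $\min\{D,m/m_a\}$ is bounded by a constant. Here $m/0=\infty$.

**Disclosing $P$.** Replace a hard instance $G_0\in\mathbb R^{d_0\times n}$ by $UG_0$, where $U$ is an independent uniform $d\times d_0$ isometry. Given $P$, the matrix $\sqrt m\,PU$ has the law of $(mPP^\top/d)^{1/2}\sqrt d\,U_0$, where $U_0$ consists of the first $m$ rows of $U$. As $d\to\infty$, the first factor tends to $I$, and $\sqrt d\,U_0$ tends to a standard Gaussian matrix in total variation (Diaconis et al., 1992). Thus $P$ becomes independent of $PU$ and acts as private randomness for the estimator. Every failure bound below exceeds $\delta$ by a fixed margin, so it survives this limit.

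### A.2 Proof of Theorem 3.1

**Upper bound.** The audit estimate $\|Q\widehat v\|^2$ has relative error at most $\sqrt{2/(\delta m_a)}$ by Chebyshev's inequality. The visible estimate has relative error at most $C_\delta\sqrt{D/m}$, by (F1) if $D=r$ and by a chi-square union bound otherwise. Use the better one.

**Prior and selector.** Put $\tau=(1/2-\delta)/4$ and

$$q=\lfloor c_1\min\{D,m/m_a\}\rfloor,\qquad T=\lceil C_1q\rceil .$$

We choose $C_1$ large and then $c_1$ small, both depending only on $\delta$. If $q<50$, a constant selector and (9) suffice. Otherwise the choice of $c_1$ ensures $q+T\le r$, $T2^q\le M$, $m\ge4q$ and $2e^{-m/32}\le\tau$.

The Varshamov–Gilbert bound gives a set $\mathcal H\subset\{\pm q^{-1/2}\}^q$ with $|\mathcal H|\ge e^{q/8}$ and pairwise inner products at most $1/2$. Let $b_1,\dots,b_T$ be equally spaced from $0.01$ to $32$, and put $\alpha_t=b_t\sqrt{q/m}$. For small $c_1$, all $\alpha_t\le1/2$.

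Draw $h_1,\dots,h_T$ independently and uniformly from $\mathcal H$. Choose $\Sigma$ so that the first $q$ columns of $Y$ form a standard Gaussian matrix $X$ and the next $T$ columns are

$$y_t=\alpha_tXh_t+\zeta_t,$$

with independent $\zeta_t\sim N(0,I_m)$. Any remaining columns are independent standard noise. The posterior of $h_t$ given $Y$ is

$$\pi_t(h)\propto\exp(-\|y_t-\alpha_tXh\|^2/2).$$

The selector takes the pair $(t,h)$ with $\pi_t(h)$ closest to $1/2$, breaking ties in a fixed order. It returns $\widehat c=\rho\,(-h,e_t,0)$ with $\rho=1/(\sqrt2\,n)$. Then $\|\widehat c\|=1/n$, so the weights are nonnegative. There are at most $T2^q\le M$ possible outputs.

**Some block is undecided.** Condition on a regular $X$. The log-odds of $\pi_t(h_t)$ equal $f_t(b_t)$, where

$$f_t(b)=-\log\sum_{h\ne h_t}\exp\Big(b\sqrt q\,\langle\zeta_t,u_h\rangle-\tfrac12b^2q\|u_h\|^2\Big),\qquad u_h=\frac{X(h-h_t)}{\sqrt m}.$$

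Given $X$, the random functions $f_t$ are independent and identically distributed. Also $1/4\le\|u_h\|\le4$.

With probability at least $3/4$, the projection of $\zeta_t$ on the columns of $X$ has norm at most $2\sqrt q$. On that event $|\langle\zeta_t,u_h\rangle|\le2\sqrt q\|u_h\|$, which gives

$$f_t(0.01)\le0.081q-\log(e^{q/8}-1)\le-1,\qquad f_t(32)\ge16q-q\log2\ge1,$$

and $|f_t'|\le520q$ on $[0.01,32]$. Hence $|f_t|\le\tau$ on a subinterval of length $\tau/(260q)$. Counting grid points and using the common law of the $f_t$,

$$\sum_{t=1}^T\mathbb P\{|f_t(b_t)|\le\tau\mid X\}\ge\frac34\Big\lfloor\frac{\tau(T-1)}{8320\,q}\Big\rfloor\ge\log(1/\tau)$$

for large $C_1$. By independence, some block has $|f_t(b_t)|\le\tau$ with conditional probability at least $1-\tau$. Thus, with probability at least $1-2\tau$, the selected pair satisfies $|\pi_t(h)-1/2|\le\tau/4$.

**The selected residual is ambiguous.** For the selected pair,

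$$R=\rho^2\big(2+\alpha_t^2-2\alpha_t\langle h,h_t\rangle\big).$$

If $h_t=h$, this equals $R_0=\rho^2(1+(1-\alpha_t)^2)$. Otherwise $R/R_0\in[1+\alpha_t/2,\,1+4\alpha_t]$. Moreover, $4\alpha_t\sqrt{m_a}\le128\sqrt{c_1}\le\tau$.

By Lemma A.1, the failure probability at $\varepsilon=\sqrt{q/m}/800$ is at least

$$(1-2\tau)(1/2-\tau/4)(1-\tau)>1/2-2\tau>\delta.$$

Finally, $q/m\ge(c_1/2)(m_a+m/D)^{-1}$. □

### A.3 Proof of Theorem 3.2

The upper bound in the last assertion is a chi-square union bound over at most $n^k$ subsets. For (4), put $L^*=c_2\min\{D,m/m_a\}$, where $c_2\le1/16$ is a small absolute constant. Assume first that $L^*\ge20$.

**A symmetric code.** If $L^*\le\frac12\log n$, take $\ell=1$ and a prime $p\in[e^{L^*}/2,e^{L^*}]$. Otherwise take a prime $p\in[\sqrt n/2,\sqrt n]$ and $\ell=\lfloor L^*/\log p\rfloor$. In both cases $1\le\ell\le\max\{1,k/4\}$ and $\ell<p\le\sqrt n$. With $t=\lfloor\ell/2\rfloor$, define

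$$\mathcal C=\Big\{x\in\mathbb F_p^\ell:\ \sum_{j=1}^\ell j^ix_j=0\ \text{ for }0\le i<t\Big\}.$$

By the Vandermonde determinant, distinct codewords differ in more than $\ell/2$ positions. Also $L:=\log|\mathcal C|=(\ell-t)\log p$ lies in $[L^*/4,L^*]$.

Represent $x$ by the unit vector $h=\ell^{-1/2}\sum_je_{(j,x_j)}\in\mathbb R^{\ell p}$, and call the resulting set $\mathcal H$. Distinct elements have inner product in $[0,1/2]$. Translations by codewords permute the coordinates and act transitively on $\mathcal H$.

**Forcing support search onto the code.** Form $k$ groups of items:

- For $j\le\ell$, a symbol group with items $(j,x)$, $x\in\mathbb F_p$.
- For $0\le i<t$, a carry group with one item for each value $\kappa_i\in\{0,\dots,\ell-1\}$.
- A further $k-\ell-t$ singleton groups.

Require one item from each group, and require $\sum_j(j^ix_j\bmod p)=p\kappa_i$ for each $i$. These are real linear equations in the indicator of the subset. Write them as $\sum_{s\in S}\phi_s=\phi_*$. Their solutions correspond bijectively to $\mathcal C$.

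Give item $s$ the feature

$$g_s=\big(f_s,\ \Lambda(\phi_s-\phi_*/k),\ 0\big).$$

The vectors $f_s$ of the symbol items have a Gram matrix $\Sigma_0$ chosen below, and $f_s=0$ for the other items.

The groups use at most $kp$ items, which leaves $n'\ge k+1$ dummy items. Give the dummies last coordinates $\Lambda,\dots,\Lambda,-(n'-1)\Lambda$. In the first two blocks, let one dummy equal minus the sum of the grouped features, and let the others vanish. Then $Ga=0$. No nonempty proper subset of the dummies has last coordinates summing to zero.

Every $k$-subset that does not encode a codeword therefore has a nonzero residual component proportional to $\Lambda$. As $\Lambda\to\infty$, with probability tending to one, $\mathsf S_k$ returns the codeword

$$\widehat h=\operatorname*{arg\,min}_{h\in\mathcal H}\|Y_0h\|,\qquad R=(\ell/k^2)\,\widehat h^\top\Sigma_0\widehat h .$$

Here $Y_0=Z\Sigma_0^{1/2}$ is the standardized sketch of the symbol vectors $f_s$. The visible sketch is a function of $Y_0$ and of independent noise whose law does not involve $\Sigma_0$. It is thus enough to prove failure probability at least $2\delta$ in this reduced problem.

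If $L^*<20$, use $k$ singleton groups and a single nonzero $f_s$ of unknown norm. The selector is then forced onto one subset, and (9) proves (4).

**A prior whose mode is the minimizer.** Draw $h_*$ uniformly from $\mathcal H$, and set

$$\Sigma_0^{-1}=I+\beta h_*h_*^\top,\qquad\text{so that}\qquad\Sigma_0=I-\theta h_*h_*^\top,\quad\theta=\frac\beta{1+\beta}.$$

The posterior is $\pi(h)\propto\exp(-\beta\|Y_0h\|^2/2)$, and its mode is $\widehat h$. The log-odds of the truth are

$$f=-\log\sum_{h\ne h_*}\exp\Big(-\frac\beta2\big(\|Y_0h\|^2-\|Y_0h_*\|^2\big)\Big).$$

By transitivity, the law of $f$ given $h_*$ does not depend on $h_*$. Fix $h_*$ and regard $f$ as a function of $Z$.

Write $\beta=b\sqrt{L/m}$ and suppose $\beta\le1$. Since $5\le L\le m$, a union bound gives, with probability at least $0.9$,

$$\big|\|Y_0h\|^2-m\,h^\top\Sigma_0h\big|\le C_0\sqrt{mL}\quad\text{for all }h\in\mathcal H.$$

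Every exponent in $f$ then lies between $-(b^2/2+C_0b)L$ and $-(3b^2/16-C_0b)L$. Hence there are absolute constants $0<b_-<b_+$ such that, on this event, $f\le-1$ for $b=b_-$ and $f\ge1$ for $b=b_+$. Choose $c_2$ so that $b_+\sqrt{c_2}\le1/2$. Then $\beta\le1/2$ and $\beta\sqrt{m_a}\le1/2$ throughout $[b_-,b_+]$.

**The mode is often ambiguous.** Let $F$ be $f$ clipped to $[-1,1]$. By continuity, some $b\in[b_-,b_+]$ has $\mathbb EF=0$. Fix this $b$, and put $\omega=\mathbb P\{|f|\le1\}$ and $W=\max_h\|Y_0h\|$.

We have $\|\nabla_Zf\|\le2\beta W$. Gaussian concentration and a union bound give $\mathbb E(W-2\sqrt m)_+\le e^{L-m/2}$. By (F2),

$$1-\omega\le\mathbb E|F|\le\sqrt{2\pi}\,\beta\big(2\sqrt m\,\omega+e^{L-m/2}\big).$$

Since $m\ge16L\ge80$, it follows that $\omega\ge c/\sqrt L$, with $c$ independent of $c_2$.

When $|f|\le1$, the mass $\pi(h_*)$ lies in $[1/4,3/4]$, and so does the largest mass $\pi(\widehat h)$. If $h_*\ne\widehat h$, the value of $R$ exceeds its value for $h_*=\widehat h$ by a factor in $[1+3\beta/4,1+\beta]$. Apply Lemma A.1 on the observable event $\pi(\widehat h)\in[1/4,3/4]$. At $\varepsilon=3\beta/16$, the failure probability is at least

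$$\omega/8\ge c\,\delta/(8\sqrt{c_2})\ge2\delta$$

for small $c_2$. Finally, $\beta\ge b_-\sqrt{L^*/(4m)}\ge c'(m_a+m/D)^{-1/2}$. □

### A.4 Edge gaps for every covariance

For the rest of the appendix, set

$$B=\sqrt m\,r^{1/6},\qquad\eta=m/B=\sqrt m\,r^{-1/6}.$$

We write $\xi=O_P(b)$ if, for every $\tau>0$, there is $C_\tau$ with $\mathbb P\{|\xi|>C_\tau b\}\le\tau$ for all $r\ge2$, all $m\ge\max\{4r,C_\tau\}$, and all covariances under consideration.

Let $y_1<\dots<y_r$ be the eigenvalues of a GOE matrix with diagonal variance $1$ and off-diagonal variance $1/2$. We use two known facts.

- **(G1)** The variables $r^{-1/3}\sum_{j\ge2}(y_j-y_1)^{-2}$, $r\ge2$, are tight (Johnstone et al., 2023, Lemma 2.9).
- **(G2)** For fixed $J$, the variable $\sqrt2\,r^{1/6}(y_J-y_1)$ converges in law as $r\to\infty$ to $\Lambda_{J-1}-\Lambda_0$, where $\Lambda_j/j^{2/3}\to(3\pi/2)^{2/3}$ almost surely (Ramírez et al., 2011; Virág, 2014, Theorems 5.1 and 6.1).

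**Lemma A.2 (Gap comparison).** *Let $s_1<\dots<s_r$ be the singular values of $Z\Sigma^{1/2}$, where $Z$ is $m\times r$ standard Gaussian and $\lambda_{\min}(\Sigma)=1$.*

*(a) $\sum_{j\ge2}(s_j-s_1)^{-2}=O_P(r^{1/3})$.*

*(b) If $\Sigma=I$, then $s_J-s_1$ is stochastically at most $y_J-y_1$ for every $J\le r$.*

*Proof.* Let $W_t$ be an $m\times r$ standard Brownian matrix. If $Y_0$ has distinct positive singular values, those of $Y_0+W_t$ stay distinct and positive and satisfy

$$ds_i=db_i+\Big[\frac{m-r}{2s_i}+\frac12\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big]dt$$

for independent Brownian motions $b_i$ (Bru, 1989). Use the same $b_i$ to drive

$$d\tilde s_i=db_i+\Big[\frac12\sum_{j\ne i}\frac1{\tilde s_i-\tilde s_j}-\kappa\tilde s_i\Big]dt .$$

This equation has a strong, noncolliding solution. It has the law of the spectrum of a symmetric Ornstein–Uhlenbeck matrix (Anderson et al., 2010, Section 4.3, with a deterministic change of time and scale when $\kappa>0$).

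The gaps $g_i=s_{i+1}-s_i$ have drift $\Phi_i(g)-\kappa_i(t)g_i$, where

$$\Phi_i(g)=\frac1{g_i}-\frac12\sum_{j\ne i,i+1}\frac{g_i}{(s_i-s_j)(s_{i+1}-s_j)},$$

$$\kappa_i=\frac{m-r}{2s_is_{i+1}}+\frac12\sum_{j\ne i,i+1}\frac1{(s_i+s_j)(s_{i+1}+s_j)}\in\Big[0,\frac m{2s_1^2}\Big].$$

The gaps $\tilde g_i$ have drift $\Phi_i(\tilde g)-\kappa\tilde g_i$ and the same noise. Each denominator in the sum defining $\Phi_i$ is a product of two partial sums of gaps. Hence $\Phi_i$ is nondecreasing in $g_l$ for $l\ne i$.

The difference $\Delta=g-\tilde g$ therefore solves the pathwise linear equation

$$\dot\Delta_i=\sum_lA_{il}(t)\Delta_l+(\kappa-\kappa_i)\tilde g_i,$$

where $A(t)$ is continuous and has nonnegative off-diagonal entries. The propagator of such a system is entrywise nonnegative. So $\Delta\ge0$ is preserved while all $\kappa_i\le\kappa$, and $\Delta\le0$ is preserved if $\kappa=0$.

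For (a), take $t_0=1/400$ and $Y_0=Z'(\Sigma-t_0I)^{1/2}$, with $Z'$ an independent standard Gaussian matrix. Then $Y_0+W_{t_0}$ has the required law. By (F1) and Lévy's maximal inequality, except with probability $4e^{-m/32}$, the matrix $Z'$ is regular and $\sup_{t\le t_0}\|W_t\|\le\sqrt m/10$. On this event $s_1\ge\sqrt m/8$ throughout $[0,t_0]$, so $\kappa_i\le32$.

Take $\kappa=32$ and $\tilde s(0)=\epsilon s(0)$, with $0<\epsilon<1$. Then $g(t_0)\ge\tilde g(t_0)$ on the event above. As $\epsilon\to0$, the vector $\tilde s(t_0)$ converges in law to a fixed positive multiple of $(y_j)$. Now (G1) gives (a).

For (b), take $\kappa=0$, start both processes at $\epsilon(1,\dots,r)$, run to time $1$, and let $\epsilon\to0$. □

### A.5 Upper bound in Theorem 4.1

If $\Sigma$ is singular, then $\ker Y=\ker\Sigma$ almost surely, and $R=\widehat R_{\rm ess}=0$. Otherwise rescale so that $\lambda_{\min}(\Sigma)=1$ and $\widehat c=x_1$. Write $Y=Z\Sigma^{1/2}$ and

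$$v_j=\Sigma^{1/2}x_j,\qquad v=v_1,\qquad u=Zv,$$

$$K=\sum_{j\ge2}\frac{v_jv_j^\top}{\lambda_j-\lambda_1},\qquad K_2=\sum_{j\ge2}\frac{v_jv_j^\top}{(\lambda_j-\lambda_1)^2},\qquad H=ZKZ^\top,\qquad\gamma=\operatorname{tr}K.$$

Thus $R=\|v\|^2\ge1$ and $\|u\|^2=\lambda_1$. The vectors $Zv_j$ are orthogonal, so $u^\top ZK=0$. The nonzero eigenvalues of $H$ are $\varrho_j=\lambda_j/(\lambda_j-\lambda_1)$, and $\operatorname{tr}H=\widehat k$. Since $\varrho_j\le1+s_1/(s_j-s_1)$ and $s_1\le\|Z\|$, Lemma A.2(a) gives

$$\|H\|_F=O_P(B).\tag{10}$$

**A cutoff.** Fix $\tau>0$. Constants in this step and the next may depend on $\tau$.

At a simple spectrum, $\nabla_Z\lambda_j=2Zv_jv_j^\top$, so $\|\nabla\log\lambda_j\|\le2/s_{\min}(Z)$. Consequently $\|\nabla\varrho_j\|\le4\varrho_j^2/s_{\min}(Z)$. Using $\sum\varrho_j^3\le\|H\|_F^3$, we obtain

$$\big\|\nabla\|H\|_F^{-1}\big\|\le4/s_{\min}(Z).$$

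By continuity this holds wherever $Z$ has full rank and $\lambda_1$ is simple. The function $\|H\|_F^{-1}$ extends continuously by zero where $\lambda_1=\lambda_2$.

Let $\chi$ be a product of piecewise linear cutoffs in $s_{\min}(Z)/\sqrt m$, $s_{\max}(Z)/\sqrt m$ and $B/\|H\|_F$. Choose it to equal one when $Z$ is regular and $\|H\|_F\le C_\tau B$. Choose it to vanish unless the singular values of $Z$ lie in $[\sqrt m/8,3\sqrt m]$ and $\|H\|_F\le2C_\tau B$. Then $\|\nabla\chi\|\le CB/\sqrt m$. For large $C_\tau$ and $m$, (10) gives $\mathbb P\{\chi=1\}\ge1-\tau$.

On the support of $\chi$, with $Z^+$ the pseudoinverse, $K=Z^+H(Z^+)^\top$ and $\|v_j\|^2\le C\lambda_j/m$. Therefore

$$\lambda_1\asymp m,\qquad R\le C,\qquad\|K\|_F\le\frac{CB}m,\qquad\|K_2\|_F\le\operatorname{tr}K_2\le\frac{CB^2}{m^2}.\tag{11}$$

**Two Stein identities.** Perturb $Z$ in direction $E$, and put $\dot V=E^\top Z+Z^\top E$. The derivative formulas for a simple eigenvector and for the constant-rank pseudoinverse $(Y^\top Y-\lambda_1I)^+$ give

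$$\dot v=-K\dot Vv,\qquad\dot K=-K\dot VK+(v^\top\dot Vv)K_2+K_2\dot Vvv^\top+vv^\top\dot VK_2 .$$

The map $E\mapsto A_1EA_2$ has trace $\operatorname{tr}A_1\operatorname{tr}A_2$, and $E\mapsto A_1E^\top A_2$ has trace $\langle A_1,A_2\rangle$. Both have Hilbert–Schmidt norm $\|A_1\|_F\|A_2\|_F$.

For the field $F_1=Zvv^\top$,

$$\mathrm dF_1[E]=(I-H)Evv^\top-uu^\top EK-ZKE^\top uv^\top-uv^\top E^\top ZK .$$

The last two terms have trace zero because $u^\top ZK=0$. So $\langle Z,F_1\rangle=\lambda_1$ and $\operatorname{div}F_1=(m-\widehat k)R-\lambda_1\gamma$. By (11), $\|F_1\|_F\le C\sqrt m$ and $\|\mathrm dF_1\|_{\rm HS}\le CB$.

For the field $F_2=ZK$,

$$\mathrm dF_2[E]=(I-H)EK-ZKE^\top ZK+2\langle E,F_1\rangle ZK_2+ZK_2\dot Vvv^\top+uv^\top\dot VK_2 .$$

The first term has trace $(m-\widehat k)\gamma$. After expanding $\dot V$, (11) bounds the absolute trace of each other term by $CB^2/m$. It gives the same bound for the Hilbert–Schmidt norm of every term. Also $\langle Z,F_2\rangle=\widehat k$ and $\|F_2\|_F\le CB/\sqrt m$.

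Apply (F3) to $\chi F_1$ and $\chi F_2$. The right-hand sides are at most $CB^2$ and $CB^4/m^2$, respectively. On $\{\chi=1\}$, the gradient of $\chi$ vanishes almost everywhere. Chebyshev's inequality yields

$$\lambda_1(1+\gamma)-(m-\widehat k)R=O_P(B),\qquad(m-\widehat k)(1+\gamma)=m+O_P(r^{1/3}).\tag{12}$$

**Eliminating $\gamma$.** With probability tending to one as $m\to\infty$, uniformly in $r$ and $\Sigma$, the matrix $Z$ is regular and $(m-\widehat k)(1+\gamma)\ge m/2$. Then $\widehat k<m$ and $0\le\gamma\le16\widehat k/m\le16$. Hence $m-\widehat k\ge m/34$.

Multiply the first relation in (12) by $m-\widehat k$ and use the second. This gives

$$m\lambda_1-(m-\widehat k)^2R=O_P(mB).\tag{13}$$

Since $\widehat R_{\rm ess}=m\lambda_1/(m-\widehat k)^2$ and $R\ge1$, equation (7) follows. Using the audit estimate instead when $m_a\ge m/r^{1/3}$ proves the upper bound in (8). □

### A.6 Lower bound in Theorem 4.1

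Draw $h$ uniformly from the unit sphere, independently of $Z$. Set $\Sigma^{-1}=I+\beta hh^\top$, $\theta=\beta/(1+\beta)$ and $Y=Z\Sigma^{1/2}$. After rescaling, $R=1-\theta\langle h,x_1\rangle^2$.

**Lemma A.3 (A critical spike).** *For sufficiently large $m\ge4r$, there is a deterministic $\beta\asymp\sqrt{r/m}$ for which*

$$\lambda_2-\lambda_1=O_P(\eta),\qquad(1-R)^{-1}=O_P(\eta).$$

*Proof.* Let $\mu_1<\dots<\mu_r$ be the eigenvalues of $V=Z^\top Z$, and put $e_j=\mu_j-\mu_1$. In the eigenbasis of $V$, write $h=\xi/\|\xi\|$, with $\xi$ standard Gaussian and independent of $Z$. Equation (10) for identity covariance gives

$$\sum_{j\ge2}\mu_j^2/e_j^2=O_P(B^2).\tag{14}$$

*Choice of $\beta$.* Define $A=\sum_{j\ge2}\xi_j^2\mu_1/e_j$. Given $Z$, its variance is $O_P(B^2)$ by (14). Its conditional mean is $\widehat k_0-(r-1)$, where $\widehat k_0$ is the statistic in (6) computed from $V$.

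Equation (13) for identity covariance, together with (F1), gives

$$\widehat k_0=m-\sqrt{m\mu_1}+O_P(B)=m-\sqrt m\,\mathbb E\sqrt{\mu_1}+O_P(B).$$

So $A$ is within $O_P(B)$ of a constant that is at most $\sqrt{mr}$. Its median $\bar A$ therefore satisfies $A=\bar A+O_P(B)$ and $\bar A\le C\sqrt{mr}$.

With probability greater than $1/2$, we have $\mu_1\ge m/16$, $e_r\le C\sqrt{mr}$ and $\sum_{j\ge2}\xi_j^2\ge cr$. Hence $\bar A\ge c'\sqrt{mr}$. Take $\beta=r/\bar A$. Then

$$\|\xi\|^2/\beta=\bar A+O_P(\sqrt m)=A+O_P(B).\tag{15}$$

*The secular equation.* The vector $v=\Sigma^{1/2}x_1$ satisfies

$$(V-\lambda_1I)v=\beta\lambda_1\langle h,v\rangle h,\qquad\|v\|^2=R,\qquad R+\beta\langle h,v\rangle^2=1.$$

Almost surely $\mu_1/(1+\beta)\le\lambda_1<\mu_1$ and $\lambda_2\le\mu_2$. Solving for $v$ gives

$$1=\beta\lambda_1h^\top(V-\lambda_1I)^{-1}h,\qquad\frac R{1-R}=\beta\lambda_1^2\,h^\top(V-\lambda_1I)^{-2}h.\tag{16}$$

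Put $\Delta=\mu_1-\lambda_1$. The first identity and (15) imply

$$\frac{\xi_1^2\lambda_1}\Delta-\Psi=O_P(B),\qquad\Psi:=\sum_{j\ge2}\frac{\xi_j^2\mu_j\Delta}{e_j(e_j+\Delta)}.\tag{17}$$

*The shift is not too small.* By (14), $\Psi\le(\Delta/\eta)\,O_P(B)$. Since $\lambda_1\asymp m=\eta B$ for regular $Z$, and $\xi_1^{-2}=O_P(1)$, equation (17) gives $\eta/\Delta\le O_P(1)(1+\Delta/\eta)$. Hence $\eta/\Delta=O_P(1)$.

With (14) and $\|\xi\|^{-2}=O_P(1/r)$, this yields $h^\top(V-\lambda_1I)^{-2}h=O_P(1/(r\eta^2))$. The second identity in (16) gives

$$\frac R{1-R}=O_P\Big(\sqrt{\frac rm}\,\frac{m^2}{r\eta^2}\Big)=O_P(\eta).$$

Since $\eta\ge1$, the second claim follows.

*The shift is not too large.* We now know from (17) that $\Psi=O_P(B)$. Fix $\tau>0$, and take $C_\tau$ with $\mathbb P\{\Psi>C_\tau B\}\le\tau$. Choose $J$ large, and then $r_0\ge J$ large. By Lemma A.2(b) and (G2), for $r\ge r_0$ the inequalities

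$$e_J\le J^{3/4}\eta,\qquad\sum_{j=2}^J\xi_j^2\ge J/2,\qquad\mu_1\ge m/16$$

hold together with probability at least $1-\tau$. If also $\Delta\ge e_J$, then

$$\Psi\ge\frac{\mu_1}{2e_J}\sum_{j=2}^J\xi_j^2\ge\frac{J^{1/4}B}{64}>C_\tau B.$$

So, with probability at least $1-2\tau$, we have $\lambda_2-\lambda_1\le e_2+\Delta\le2J^{3/4}\eta$.

For $r<r_0$, use $e_2+\Delta\le e_r+\beta\mu_1=O_P(\sqrt{mr})$ and $\sqrt{mr}\le r_0^{2/3}\eta$. □

**The unresolved angle.** Given $Y$, the posterior density of $h$ on the sphere is proportional to $\exp(-\beta\|Yh\|^2/2)$. Give the estimator all coordinates $\langle h,x_j\rangle$ with $j\ge3$, and write

$$(\langle h,x_1\rangle,\langle h,x_2\rangle)=\sqrt\omega\,(\cos\varphi,\sin\varphi).$$

Then $\omega$ is known. The conditional density of $\sin^2\varphi$ at $s\in(0,1)$ is proportional to $e^{-\nu s}/\sqrt{s(1-s)}$, where $\nu=\beta\omega(\lambda_2-\lambda_1)/2$. Its normalizing integral is at least $2e^{-1}(1+\nu)^{-1/2}$.

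Put $U=(1+\nu)\sin^2\varphi$ and $\sigma=\theta\omega/(1+\nu)$, so that $R=1-\theta\omega+\sigma U$. Since $\theta\omega\ge1-R$, Lemma A.3 gives

$$\frac1\sigma=\frac1{\theta\omega}+\frac{(1+\beta)(\lambda_2-\lambda_1)}2=O_P(\eta).\tag{18}$$

The density of $U$ at $s\in(0,1+\nu)$ is at most

$$Ce^{-s}\big(s^{-1/2}+(1+\nu-s)^{-1/2}\big).$$

Fix $\tau>0$. Remove the upper tail and small neighborhoods of the two endpoints, of total mass at most $\tau$. This can be done uniformly in $\nu$. The remaining conditional law of $R$ has density at most $C_\tau/\sigma$ on an interval $\mathcal I\subset[1-\theta,1]$ of length at most $C_\tau\sigma$.

**Adding the audit.** Let $p_R(z)$ be the density of the audit vector. Its Fisher information is $m_a/(2R^2)$, so $\int|\partial_Rp_R(z)|\,dz\le\sqrt{m_a}/R$. Since $1-\theta$ is bounded below by an absolute constant,

$$\int\sup_{R\in\mathcal I}p_R(z)\,dz\le1+\int_{\mathcal I}\frac{\sqrt{m_a}}R\,dR\le1+C_\tau\sigma\sqrt{m_a}.$$

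Because $R\le1$, an accurate estimate has $|\widehat R-R|\le\varepsilon$. For each $z$, this confines $R$ to an interval of length $2\varepsilon$. The conditional success probability is therefore at most

$$\tau+\frac{2\varepsilon C_\tau}\sigma\big(1+C_\tau\sigma\sqrt{m_a}\big).$$

The same bound holds directly when $m_a=0$. By (18), the overall success probability is at most $2\tau+C'_\tau\varepsilon(\eta+\sqrt{m_a})$.

Take $\tau=(1-\delta)/4$ and $\varepsilon=\tau/\big(C'_\tau(\eta+\sqrt{m_a})\big)$. The success probability is then at most $3\tau<1-\delta$. Since $\eta^2=m/r^{1/3}$, this proves the lower bound in (8). □
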